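\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,mathrsfs}
\usepackage[letterpaper]{geometry}
\newcommand{\G}{\mathscr G}
\newcommand{\F}{\mathscr F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Hoffmann-J{\o}rgensen inequality for nonexpansive chains]
{The Hoffmann-J{\o}rgensen inequality for nonexpansive Markov chains and left-invariant metric semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khare extended the Hoffmann-J{\o}rgensen inequality of Khare and Rajaratnam to products of independent variables in a separable semigroup with a strongly left-invariant metric. We prove a stronger inequality for every Markov chain whose transitions can be coupled without increasing distances. This class contains Khare's setting, as well as compositions of independent $1$-Lipschitz maps of a metric space. We also treat all separable left-invariant metric semigroups. There the error term uses actual increments of the walk, and twice as many of them; both changes are necessary. In both settings the process must start within the first threshold of the base point, a condition which the earlier results need as well.

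For nonexpansive chains we then remove the running maximum from both sides of the product form of the inequality, keeping its constants. If the step from the base point is bounded, the resulting bound is uniform in time. In that case it also holds for ergodic stationary laws on separable metric spaces, with equality for the simple queue.
\end{abstract}

\maketitle

\section{Introduction: nonexpansive chains and left-invariant semigroups}

The Hoffmann-J{\o}rgensen inequality says that a random walk with small steps, if it is unlikely to travel a distance $t$, is exponentially unlikely to travel a large multiple of $t$. First proved in Banach spaces \cite{HJ}, it was carried over to bi-invariant metric semigroups by Khare and Rajaratnam \cite{KR}, and to strongly left-invariant ones by Khare \cite{Kh}. It is suggested in \cite[Remark~1.3]{Kh} that strong one-sided invariance may be the least structure under which it can be proved. We show that neither invariance nor a product is required. Here are the settings involved.

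\begin{definition}\label{Dmain}\hfill
\begin{enumerate}
\item A metric $d_\G$ on a semigroup $\G$ is \emph{left-invariant} if $d_\G(ca,cb)=d_\G(a,b)$ for all $a,b,c$. Following \cite{Kh}, it is \emph{strongly left-invariant} if, in addition, $d_\G(a,ab)$ does not depend on $a$. All our semigroups are separable, with Borel measurable product.

\item A \emph{state space} is a measurable space $E$ with a pseudometric $d$ and a base point $o$, such that $\rho:=d(o,\cdot)$ is measurable.

\item A Markov kernel $P$ on $E$ is \emph{nonexpansive} if for all $x,y\in E$ there are random variables $\xi,\eta$ on a common probability space, with laws $P(x,\cdot)$ and $P(y,\cdot)$, such that $d(\xi,\eta)\leq d(x,y)$ outside a null set.

\item A \emph{nonexpansive chain} is a Markov chain $W_0,\dots,W_n$ in $E$, with $W_0=w_0$ deterministic, whose kernels $P_1,\dots,P_n$ are nonexpansive.
\end{enumerate}
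\end{definition}

\begin{remark}
Condition (3) is Ollivier's non-negative sectional curvature; see \cite[Problem~P]{Ol} and \cite{CMS,Mu}. It holds if $W_j=f_j(W_{j-1})$ for independent, jointly measurable, random $1$-Lipschitz maps $f_j$. Examples include Lindley's recursion $x\mapsto(x+\xi_j)_+$, projected stochastic gradient descent for convex $L$-smooth losses with step sizes at most $2/L$, and products in any semigroup with $d_\G(ac,bc)\leq d_\G(a,b)$. Deviation bounds for iterated random maps, such as those in \cite{DF}, commonly assume a strict contraction on average. No contraction is assumed here.
\end{remark}

In Proposition~\ref{Pembed} we show that a random walk on a strongly left-invariant semigroup is a nonexpansive chain, after a change of metric that preserves all distances to the base point. The main theorem of \cite{Kh} is then improved in three ways.

\begin{enumerate}[(a)]
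\item It holds, with a smaller bound, for all nonexpansive chains that start within the first threshold of $o$ (Theorem~\ref{TA}(i)). This starting condition is also needed in \cite{Kh,KR}; see Remark~\ref{Rstart}.

\item Under the same starting condition, the word ``strongly'' can be dropped, if the error term uses actual increments of the walk and twice as many of them (Theorem~\ref{TA}(ii)). This number is optimal (Proposition~\ref{Ptwo}).

\item For nonexpansive chains, the form of the inequality without factorials holds with no running maximum on either side (Theorem~\ref{TB}). It extends to ergodic stationary laws on separable metric spaces, when the step from $o$ is bounded (Theorem~\ref{TC}). Both results are sharp (Proposition~\ref{Pqueue}).
\end{enumerate}

Right-invariant metrics are handled by passing to the opposite semigroup.

\section{The Hoffmann-J{\o}rgensen inequality without strong invariance}

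\subsection{Earlier variants, and the main result}

We first fix notation.

\begin{definition}
For a nonexpansive chain, put $R_j:=\rho(W_j)$. For a metric semigroup $\G$, points $z_0,z_1\in\G$ and independent $\G$-valued variables $X_1,\dots,X_n$, the associated \emph{random walk} is $W_0:=z_0$, $W_j:=z_0X_1\cdots X_j$, and we put $R_j:=d_\G(z_1,W_j)$. In both cases let
\[
U_0:=0,\qquad U_j:=\max_{1\leq l\leq j}R_l,\qquad J_j:=(R_j-R_{j-1})_+\qquad(1\leq j\leq n).
\]
For a non-negative sequence $a=(a_j)$, write $a^{[r]}$ for the supremum of the sums of at most $r$ of its terms.
\end{definition}

Note that $J_j$ is at most the distance from $W_{j-1}$ to $W_j$. The classical inequality reads as follows.

\begin{theorem}[{\cite{HJ}; see \cite[Proposition~6.7]{LT}}]\label{Tclassical}
If $\G$ is a separable Banach space and $z_0=z_1=0$, then for $s,t>0$,
\[
\PP(U_n>3t+s)\leq\PP(U_n>t)^2+\PP\bigl(\max_j\|X_j\|>s\bigr).
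\]
\end{theorem}

Iterated versions with a factorial gain were found by Klass and Nowicki \cite{KN1} and by Hitczenko and Montgomery-Smith \cite{HM}. The next result unifies the latter with Theorem~\ref{Tclassical}. It is \cite[Theorem~A]{KR} for bi-invariant metrics and \cite[Theorem~2.6]{Kh} in general. We write the bound as in \cite[(5)]{KR}.

\begin{theorem}[Khare--Rajaratnam; Khare]\label{Told}
Consider a random walk on a strongly left-invariant metric semigroup, and let $Y_j:=d_\G(z_0,z_0X_j)$. Let $a_1,\dots,a_k,s\geq0$ with $R_0\leq a_1$, and let $n_1,\dots,n_k$ be positive integers with sum $K\leq n+1$. Put $\beta_i:=\PP(U_n>a_i)$. Then
\begin{multline}\label{Eold}
\PP\Bigl(U_n>2\sum_{i=1}^k n_ia_i-a_1+(K-1)s\Bigr)\\
\leq\prod_{i=1}^k\beta_i^{n_i}\min\Bigl\{1,\frac1{n_i!\,(1-\beta_i)^{n_i-\delta_{i1}}}\Bigr\}
+\PP\bigl(Y^{[K-1]}>(K-1)s\bigr).
\end{multline}
\end{theorem}

\begin{remark}\label{Rstart}
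The hypothesis $R_0\leq a_1$ is automatic if $z_0=z_1$. It is not stated in \cite{Kh,KR}, but it cannot be omitted. Take $\G=\R$, $z_1=0$, $z_0=1$, $n=1$, and let $X_1$ be a fair random sign. With $k=2$, $n_1=n_2=1$, $a_1=a_2=0$ and $s=1$, inequality \eqref{Eold} would read $1/2\leq1/4$.
\end{remark}

We can now state the main result of this section.

\begin{theorem}\label{TA}
Suppose that either
\begin{enumerate}[\upshape(i)]
\item $(W_j)$ is a nonexpansive chain, and $\kappa=1$; or
\item $(W_j)$ is a random walk on a left-invariant metric semigroup, and $\kappa=2$.
\end{enumerate}
Let $K\geq1$ and $t_1,\dots,t_K\geq0$, with $R_0\leq t_1$. Put
\[
\lambda_i:=\PP(U_n>t_i),\qquad\gamma_i:=-\log(1-\lambda_i)\in[0,\infty].
\]
Choose any $I\subseteq\{2,\dots,K\}$ such that $\lambda_i<1$ for $i\in I$, and let $\nu:=1+\#\{i\in I:t_i\geq t_1\}$. Then
\begin{equation}\label{EA}
\PP\Bigl(U_n>t_1+2\sum_{i=2}^Kt_i+J^{[\kappa(K-1)]}\Bigr)
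\leq\frac{\min\{\lambda_1,\gamma_1/\nu\}}{|I|!}\prod_{i\in I}\gamma_i\prod_{i\geq2,\ i\notin I}\lambda_i .
\end{equation}
\end{theorem}

\begin{remark}\label{Rfact}
This improves \eqref{Eold} already for real variables. If $t_1<\dots<t_K$ and $\lambda_1<1$, then $I=\{2,\dots,K\}$ gives the bound $\gamma_1\cdots\gamma_K/K!$. The corresponding term in \eqref{Eold} is $\lambda_1\cdots\lambda_K$, and $\gamma_i\sim\lambda_i$ as $\lambda_i\to0$.

The constant $1/K!$ is optimal. For sums of $n$ independent Bernoulli$(\gamma/n)$ variables started at $o=0$, with $2\sum_it_i<1$, the event in \eqref{EA} is $\{W_n\geq K\}$. Now let $n\to\infty$ and then $\gamma\to0$.

The parameter $-\log(1-\lambda)$ comes from Klass and Nowicki \cite{KN1,KN2}. They bound the number of recurrences of a single event in a product space by a Poisson variable with this mean.
\end{remark}

\subsection{Recovering the previous variants}

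The following construction is a variant of the Kuratowski embedding.

\begin{prop}\label{Pembed}
Let $\G$ be a strongly left-invariant metric semigroup and $z_1\in\G$. There is a pseudometric $d$ on $\G$ such that
\[
d(z_1,a)=d_\G(z_1,a),\qquad d(ax,bx)\leq d(a,b)\qquad(a,b,x\in\G).
\]
Hence every random walk on $\G$ is a nonexpansive chain with base point $o=z_1$ and the same $R_j$. Moreover, $J_j\leq Y_j=\rho(oX_j)$.
\end{prop}

\begin{proof}
Let $\G^1$ be $\G$ with a formal identity adjoined, and set
\[
d(a,b):=\sup_{c\in\G^1}|d_\G(z_1,ac)-d_\G(z_1,bc)|.
\]
By strong invariance $d_\G(z_1,z_1c)=d_\G(a,ac)$. Therefore
\[
d(a,z_1)=\sup_{c\in\G^1}|d_\G(z_1,ac)-d_\G(a,ac)|=d_\G(z_1,a),
\]
the supremum being attained at the identity. As $d$ satisfies the triangle inequality, it is finite. Since $x\G^1\subseteq\G^1$, we have $d(ax,bx)\leq d(a,b)$. Thus $(aX_j,bX_j)$ is a coupling as in Definition~\ref{Dmain}(3), where $\G$ keeps the Borel $\sigma$-algebra of $d_\G$. Finally, $J_j\leq d_\G(W_{j-1},W_{j-1}X_j)=Y_j=d_\G(z_1,z_1X_j)$.
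\end{proof}

\begin{proof}[Theorem~\ref{TA}(i) implies Theorem~\ref{Told}]
Let $t_1,\dots,t_K$ list $a_1,\dots,a_k$ in order, with $a_i$ repeated $n_i$ times. By Proposition~\ref{Pembed}, it suffices to bound the right side of \eqref{EA} by the product in \eqref{Eold}.

Let $A$ be the set of those $i$ for which the minimum in \eqref{Eold} is less than $1$. For these, $n_i\geq2$ and $\beta_i<1$. Let $I$ consist of all positions in the blocks $i\in A$, except position $1$. For $\beta<1$ and $\gamma=-\log(1-\beta)$ we have
\begin{equation}\label{Egamma}
\gamma\leq\frac{\beta}{1-\beta},\qquad\gamma^2\leq4\sinh^2(\gamma/2)=\frac{\beta^2}{1-\beta}.
\end{equation}
If $1\notin A$, then $|I|!\geq\prod_{i\in A}n_i!$, and we use the term $\lambda_1$ in \eqref{EA} and the first inequality in \eqref{Egamma}. If $1\in A$, then $\nu\geq n_1$, so $\nu\,|I|!\geq\prod_{i\in A}n_i!$. We now use the term $\gamma_1/\nu$. By \eqref{Egamma}, $\gamma_1^{n_1}\leq\beta_1^{n_1}/(1-\beta_1)^{n_1-1}$, and the other blocks are treated as before.
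\end{proof}

\subsection{The proof of Theorem~\ref{TA}}

We use successive crossing times and condition on $\{U_j\leq t\}$, as in \cite{HM,KR}. Those arguments rely on the independence of the distances $d_\G(W_j,W_l)$, $l>j$, from the past, which can fail in both of our settings. The following lemma replaces it.

Let $\F_j:=\sigma(W_1,\dots,W_j)$ in case (i) and $\F_j:=\sigma(X_1,\dots,X_j)$ in case (ii). Put $L_j:=R_j$ in case (i) and $L_j:=\max\{R_j,R_{j+1}\}$ in case (ii), where $R_{n+1}:=R_n$ and $J_{n+1}:=0$.

\begin{lemma}\label{Lrestart}
For $1\leq j<k\leq n$ and $t\geq0$, almost surely,
\[
\PP(U_k\leq t)\leq\PP(U_j\leq t)\;\PP\Bigl(\max_{j<l\leq k}R_l\leq L_j+2t\Bigm|\F_j\Bigr).
\]
\end{lemma}

\begin{proof}
(i) Let $q_l(x,r)$ be the probability that the chain started from $x$ at time $l$ stays in $\{\rho\leq r\}$ at times $l,\dots,k$. Thus
\[
q_k(x,r)=\mathbf 1_{\rho(x)\leq r},\qquad
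q_l(x,r)=\mathbf 1_{\rho(x)\leq r}\int q_{l+1}(x',r)\,P_{l+1}(x,dx').
\]
Downward induction on $l$, with one nonexpansive coupling at each step, shows that
\[
d(x,y)\leq b\quad\Longrightarrow\quad q_l(y,r)\leq q_l(x,r+b).
\]
Fix $x\in E$. On $\{U_j\leq t\}$ we have $d(x,W_j)\leq\rho(x)+t$, and so
\[
\PP(U_k\leq t)=\EE\bigl[\mathbf 1_{U_j\leq t}\,q_j(W_j,t)\bigr]\leq\PP(U_j\leq t)\,q_j(x,\rho(x)+2t).
\]
This holds for every $x$. Evaluate it at $x=W_j(\omega)$ and use the Markov property.

(ii) By left-invariance,
\[
D:=\max_{j<l\leq k}d_\G(W_{j+1},W_l)=\max_{j<l\leq k}d_\G(X_{j+1},X_{j+1}\cdots X_l),
\]
so $D$ is independent of $\F_j$. If $U_k\leq t$, then $U_j\leq t$ and $D\leq2t$. Hence $\PP(U_k\leq t)\leq\PP(U_j\leq t)\PP(D\leq2t)$. Finally, $D\leq2t$ implies $R_l\leq R_{j+1}+2t$ for $j<l\leq k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TA}]
\emph{Step 1: crossing times.} Fix a permutation $\sigma$ of $\{1,\dots,K\}$ with $t_{\sigma(1)}\geq t_1$. Set $\tau_0:=0$ and $b_1:=t_{\sigma(1)}$, and define recursively
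\[
\tau_a:=\min\{l:\tau_{a-1}<l\leq n,\ R_l>b_a\},\qquad b_{a+1}:=L_{\tau_a}+2t_{\sigma(a+1)}.
\]
Once one of these sets is empty, that time and all later ones are $\infty$. The $\tau_a$ are stopping times, because $L_j$ is $\F_{j+1}$-measurable for $j<n$.

The levels $b_a$ increase, since $L_{\tau_a}\geq R_{\tau_a}>b_a$. Also $R_0\leq b_1$. By induction, $R_l\leq b_a$ for all $l\leq n$ with $0\leq l<\tau_a$. Therefore, if $\tau_a<\infty$ and $a<K$,
\[
b_{a+1}\leq b_a+2t_{\sigma(a+1)}+J_{\tau_a}+(\kappa-1)J_{\tau_a+1}.
\]
In case (ii) we have $R_{\tau_a+1}\leq b_{a+1}$, so $\tau_{a+1}\geq\tau_a+2$. Thus in neither case is an increment used twice. If $a\leq K$ is the first index with $\tau_a=\infty$, it follows that
\[
U_n\leq b_a\leq2\sum_{i=1}^Kt_i-t_{\sigma(1)}+J^{[\kappa(K-1)]}.
\]
So the event in \eqref{EA} is contained in $\{\tau_K<\infty\}$, for each permitted $\sigma$.

\emph{Step 2: the cost of the crossings.} Let $0\leq a<K$ and $i=\sigma(a+1)$. Lemma~\ref{Lrestart} with $k=n$ gives
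\begin{equation}\label{Eone}
\PP(\tau_{a+1}<\infty)\leq\lambda_i\,\PP(\tau_a<\infty).
\end{equation}
If $\lambda_i<1$, put
\[
h_i(l):=\log\frac{\PP(U_{l-1}\leq t_i)}{\PP(U_l\leq t_i)}\geq0,\qquad\text{so that}\quad\sum_{l=1}^nh_i(l)=\gamma_i.
\]
On $\{\tau_a=j\}$ and for $j<k\leq n$, the lemma also gives
\begin{equation}\label{Ehazard}
\PP(\tau_{a+1}\leq k\mid\F_j)\leq1-\frac{\PP(U_k\leq t_i)}{\PP(U_j\leq t_i)}\leq\sum_{j<l\leq k}h_i(l).
\end{equation}
For $a=0$, both \eqref{Eone} and \eqref{Ehazard} follow directly from the definition of $\tau_1$.

A non-negative, non-increasing function $\phi$ on $\{1,\dots,n\}$ is a non-negative combination of the indicators of the sets $\{1,\dots,k\}$. So \eqref{Ehazard} yields, on $\{\tau_a=j\}$,
\[
\EE\bigl[\phi(\tau_{a+1})\mathbf 1_{\tau_{a+1}<\infty}\mid\F_j\bigr]\leq\sum_{j<l\leq n}h_i(l)\phi(l).
\]
The right side is again non-negative and non-increasing in $j$, so this estimate can be iterated. If $(\sigma(a+1),\dots,\sigma(a+m))=(i_1,\dots,i_m)$ and all $\lambda_{i_c}<1$, we obtain
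\begin{equation}\label{Eblock}
\PP(\tau_{a+m}<\infty)\leq\PP(\tau_a<\infty)\,H(i_1,\dots,i_m),
\end{equation}
where
\[
H(i_1,\dots,i_m):=\sum_{1\leq l_1<\dots<l_m\leq n}\ \prod_{c=1}^mh_{i_c}(l_c).
\]

\emph{Step 3: choosing the order.} Let $A$ be a set of indices with all $\lambda_i<1$. The sum of $H$ over all orderings of $A$ is at most $\prod_{i\in A}\gamma_i$. Indeed, each term in the expansion of $\prod_{i\in A}\sum_lh_i(l)$ occurs for at most one ordering.

Hence some ordering of $I$ has $H\leq\prod_{i\in I}\gamma_i/|I|!$. Let $\sigma$ list first the index $1$, then $I$ in this order, and then the remaining indices. By \eqref{Eone} and \eqref{Eblock} we obtain \eqref{EA} with $\lambda_1$ in place of the minimum.

If $\lambda_1=1$ we are done. Otherwise, $\nu\,|I|!$ orderings of $I\cup\{1\}$ begin with an index $i$ such that $t_i\geq t_1$. One of them has $H\leq\gamma_1\prod_{i\in I}\gamma_i/(\nu\,|I|!)$. Let $\sigma$ begin with this ordering. Then \eqref{Eblock} with $a=0$, followed by \eqref{Eone}, gives \eqref{EA} with $\gamma_1/\nu$ in place of the minimum.
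\end{proof}

\section{Removing the maximum, and stationary laws}

\subsection{The inequalities}

For sums in a Banach space, maximal inequalities let one replace $U_n$ by norms of individual partial sums, with a change in the constants; see e.g.\ the symmetric case of \cite[Proposition~6.7]{LT}. For nonexpansive chains this route is closed. In a stable queue, for instance, the variables $R_n$ are tight while $U_n\to\infty$, so that Theorem~\ref{TA} becomes empty as $n\to\infty$. Nevertheless the maximum can be removed.

\begin{theorem}\label{TB}
Let $W_0,\dots,W_n$ be a nonexpansive chain, and put
\[
p(t):=\max_{0\leq j\leq n}\PP(R_j>t).
\]
Let $Y_1,\dots,Y_n$ be independent, with $Y_j$ distributed as $\rho$ under $P_j(o,\cdot)$. Then for every measurable $1$-Lipschitz $g:E\to\R$, every $u\geq g(o)$, and all $t_1,\dots,t_r,y\geq0$,
\begin{equation}\label{EB}
\PP\Bigl(g(W_n)>u+2\sum_{i=1}^rt_i+y\Bigr)\leq\PP(g(W_n)>u)\prod_{i=1}^rp(t_i)+\PP\bigl(Y^{[r]}>y\bigr).
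\end{equation}
\end{theorem}

By Proposition~\ref{Pembed}, this applies to strongly left-invariant semigroups, with the $Y_j$ of Theorem~\ref{Told}. Taking $g=\rho$ gives, for $K\geq1$ and $s,t\geq0$,
\begin{equation}\label{Enomax}
\PP\bigl(R_n>(2K-1)t+(K-1)s\bigr)\leq\max_{0\leq j\leq n}\PP(R_j>t)^K+\PP\bigl(\max_jY_j>s\bigr).
\end{equation}
For $K=2$ this has exactly the constants of Theorem~\ref{Tclassical}. In particular, suppose that the chain runs for all time, that $Y_j\leq s$ for all $j$, and that $\sup_{j\geq0}\PP(R_j>t)<1$ for a single $t$. Then the $R_n$ have exponential tails, uniformly in $n$.

\begin{remark}
Theorem~\ref{TB} also covers functionals of the whole trajectory. Give $E^{n+1}$ the maximum pseudometric and the base point $(o,\dots,o)$. Start from $(w_0,o,\dots,o)$, and at step $j$ replace the coordinate $x_j$ by a sample from $P_j(x_{j-1},\cdot)$. This chain is nonexpansive and has the same $Y_j$, and its function $p(t)$ equals $\PP(U_n>t)$ for $t\geq R_0$. So \eqref{EB} holds, with this $p$, for every measurable $1$-Lipschitz function of $(W_0,\dots,W_n)$. The maximum $U_n$ is one such function.
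\end{remark}

In the stationary version only one measure appears. An invariant probability measure $\pi$ of $P$ is \emph{ergodic} if every bounded measurable $f$ with $Pf=f$ $\pi$-a.e.\ is $\pi$-a.e.\ constant.

\begin{theorem}\label{TC}
Let $E$ be a separable metric space with its Borel $\sigma$-algebra, and let $P$ be a nonexpansive kernel with an ergodic invariant probability measure $\pi$. Suppose $P(o,\{\rho\leq s\})=1$. Then for every $1$-Lipschitz $g$, every $u\geq g(o)$ and every $t\geq0$,
\begin{equation}\label{EC}
\pi(g>u+2t+s)\leq\pi(\rho>t)\,\pi(g>u).
\end{equation}
Consequently, $\pi\bigl(\rho>(2K-1)t+(K-1)s\bigr)\leq\pi(\rho>t)^K$ for all integers $K\geq1$.
\end{theorem}

\begin{remark}
With $s=0$, the last inequality has the form of Lov\'asz and Simonovits' sharp version \cite{LS} of Borell's lemma \cite{Bo} for log-concave measures. A related self-improvement is due to M\"unch \cite{Mu}. He derives isoperimetric bounds from one point of the concentration profile, under the weaker hypothesis of non-negative Ollivier--Ricci curvature. His chains are finite and reversible, and his constants involve the smallest transition rate.
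\end{remark}

\subsection{The proofs}

We begin with a stopping-time lemma in the spirit of the John--Nirenberg inequality \cite{JN}. That a bound in probability suffices as the hypothesis in such results goes back to John and Str\"omberg; see \cite{St}.

\begin{lemma}\label{LJN}
Let $(G_m)_{m\geq0}$ be a real process adapted to a filtration $(\F_m)$, with $G_0\leq u$ for a constant $u$. Let $Z$ be real and measurable for $\sigma(\bigcup_m\F_m)$. Suppose that $t_i\geq0$ and $p_i\in[0,1]$ satisfy
\[
\PP(|Z-G_m|>t_i\mid\F_m)\leq p_i\quad\text{a.s.}\qquad(m\geq0,\ 1\leq i\leq r).
\]
Then, with $\Delta_m:=(G_m-G_{m-1})_+$,
\[
\PP\Bigl(Z>u+2\sum_{i=1}^rt_i+\Delta^{[r]}\Bigr)\leq\PP(Z>u)\prod_{i=1}^rp_i.
\]
\end{lemma}

\begin{proof}
Discarding an index with $p_i=1$ only strengthens the claim, so assume that all $p_i<1$. By L\'evy's zero--one law, almost surely $\PP(Z\in B\mid\F_m)\to1$ for every open interval $B$ with rational endpoints that contains $Z$. Such a $B$ must then meet $[G_m-t_i,G_m+t_i]$ for all large $m$. Hence
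\begin{equation}\label{Eliminf}
\liminf_mG_m\geq Z-t_i\quad\text{a.s.}
\end{equation}
Set $\theta_0:=0$ and $u_0:=u$, and define
\[
\theta_i:=\inf\{m>\theta_{i-1}:G_m>u_{i-1}+t_i\},\qquad u_i:=G_{\theta_i}+t_i,
\]
with $u_i:=\infty$ if $\theta_i=\infty$. If $\theta_i<\infty$, then $G_{\theta_i-1}\leq u_{i-1}+t_i$, so $u_i\leq u_{i-1}+2t_i+\Delta_{\theta_i}$. On the event in the statement, we therefore find inductively that $Z>u_{i-1}+2t_i$, and then that $\theta_i<\infty$ by \eqref{Eliminf}. At the last step we get $Z>u_r$. So it suffices to show that $\PP(Z>u_i)\leq p_i\PP(Z>u_{i-1})$ for each $i$.

On $C:=\{\theta_i=m\}\in\F_m$ we have $u_{i-1}<G_m-t_i$ and $u_i=G_m+t_i$. By hypothesis,
\begin{align*}
a&:=\PP(C\cap\{Z>u_i\})\leq p_i\PP(C),\\
b&:=\PP(C\cap\{|Z-G_m|\leq t_i\})\geq(1-p_i)\PP(C).
\end{align*}
Thus $(1-p_i)a\leq p_ib$, and so $a\leq p_i(a+b)\leq p_i\PP(C\cap\{Z>u_{i-1}\})$. Now sum over $m$.
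\end{proof}

For compositions of random maps, one can apply the lemma to the backward iterates familiar from \cite{DiF}. A nonexpansive kernel is not assumed to come from such maps, so we let the randomness act on functions. For a nonexpansive kernel $P$, a measurable $h:E\to\R$ and $v\in(0,1)$, define the quantile
\[
T^P_vh(x):=\inf\{b\in\R:P(x,\{h\leq b\})\geq v\}.
\]
On level sets this is essentially the evolving set construction of Morris and Peres \cite{MP}. We use three of its properties.
\begin{enumerate}[(Q1)]
\item If $V$ is uniform on $(0,1)$, then $T^P_Vh(x)$ has the law of $h$ under $P(x,\cdot)$.
\item $T^P_v$ preserves order and commutes with adding constants.
\item If $h$ is $1$-Lipschitz, then so is $T^P_vh$.
\end{enumerate}
The first two are standard. For the third, a nonexpansive coupling has $h(\xi)\leq h(\eta)+d(x,y)$ almost surely, and this inequality passes to quantiles. Also, $T^P_vh(x)\leq b$ if and only if $P(x,\{h\leq b\})\geq v$. By induction, the random functions $g_m$ below are therefore jointly measurable in $(V_1,\dots,V_m,x)$.

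In both proofs, $V_1,V_2,\dots$ are independent and uniform on $(0,1)$, and $\F_m:=\sigma(V_1,\dots,V_m)$.

\begin{proof}[Proof of Theorem~\ref{TB}]
Let $\mu_j$ be the law of $W_j$. Define
\[
g_0:=g,\qquad g_m:=T^{P_{n-m+1}}_{V_m}g_{m-1}\quad(1\leq m\leq n),\qquad G_m:=g_m(o),\qquad Z:=g_n(w_0).
\]
We claim that for Borel $B\subseteq\R$ and $0\leq m\leq n$,
\begin{equation}\label{Econd}
\PP(Z\in B\mid\F_m)=\mu_{n-m}(g_m\in B).
\end{equation}
This is clear for $m=n$. It passes from $m$ to $m-1$, since by (Q1) and Fubini's theorem
\begin{align*}
\EE[\mu_{n-m}(g_m\in B)\mid\F_{m-1}]&=\int P_{n-m+1}(x,\{g_{m-1}\in B\})\,\mu_{n-m}(dx)\\
&=\mu_{n-m+1}(g_{m-1}\in B).
\end{align*}
In particular, $Z$ has the law of $g(W_n)$. By (Q3) we have $|g_m-G_m|\leq\rho$, so \eqref{Econd} gives
\[
\PP(|Z-G_m|>t\mid\F_m)\leq\mu_{n-m}(\rho>t)\leq p(t).
\]
Applying (Q2) to $g_{m-1}\leq G_{m-1}+\rho$, we also get
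\[
G_m-G_{m-1}\leq T^{P_{n-m+1}}_{V_m}\rho\,(o).
\]
These upper bounds are independent, and by (Q1) they have the laws of $Y_n,\dots,Y_1$. Now apply Lemma~\ref{LJN}, keeping the process and the filtration constant after time $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TC}]
The lazy kernel $Q(x,\cdot):=\frac12\delta_x+\frac12P(x,\cdot)$ is nonexpansive and preserves $\pi$. Put $g_0:=g$, $g_m:=T^Q_{V_m}g_{m-1}$ and $f_m:=\tanh\circ\,g_m$. By (Q1) and the invariance of $\pi$, the integrals $\pi(\psi\circ f_m)$ form a bounded martingale for every continuous $\psi$ on $[-1,1]$. Let $\zeta$ be the almost sure limit of $N_m:=\pi(f_m)$.

We first show that almost surely $f_m\to\zeta$ in $L^1(\pi)$. By laziness, $T^Q_vh\leq h$ everywhere if $v\leq1/2$, and $T^Q_vh\geq h$ everywhere if $v>1/2$. So $f_{m+1}-f_m$ does not change sign on $E$, and (Q1) gives
\[
\EE\bigl[|N_{m+1}-N_m|\bigm|\F_m\bigr]=\Phi(f_m),\qquad\Phi(f):=\iint|f(y)-f(x)|\,Q(x,dy)\,\pi(dx).
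\]
Hence $\sum_m\EE[\Phi(f_m)^2]\leq\sum_m\EE[(N_{m+1}-N_m)^2]\leq1$, and $\Phi(f_m)\to0$ almost surely.

Fix an outcome for which $\Phi(f_m)\to0$ and $N_m\to\zeta$. The $f_m$ are uniformly bounded and $1$-Lipschitz, and $E$ is separable. So every subsequence has a further subsequence converging pointwise to some $f$. By dominated convergence, $\Phi(f)=0$ and $\pi(f)=\zeta$. Then $Pf=f$ $\pi$-a.e., and ergodicity gives $f=\zeta$ $\pi$-a.e. This proves the convergence in $L^1(\pi)$.

It follows that $\pi(\psi\circ f_m)\to\psi(\zeta)$ almost surely, whence $\pi(\psi\circ f_m)=\EE[\psi(\zeta)\mid\F_m]$. Thus the conditional law of $\zeta$ given $\F_m$ is the law of $f_m$ under $\pi$. In particular $|\zeta|<1$ almost surely, and $Z:=\tanh^{-1}\zeta$ satisfies
\[
\PP(Z\in B\mid\F_m)=\pi(g_m\in B)\qquad(m\geq0).
\]
With $G_m:=g_m(o)$, we obtain as before that $\PP(|Z-G_m|>t\mid\F_m)\leq\pi(\rho>t)$ and $G_m-G_{m-1}\leq s$. Lemma~\ref{LJN} with $r=1$ gives \eqref{EC}. The last assertion follows by iterating \eqref{EC} with $g=\rho$, starting from $u=t$.
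\end{proof}

\section{Sharpness, and the limits of the framework}

We end by testing the constants and the hypotheses. The first example shows that Theorems~\ref{TB} and~\ref{TC} are sharp.

\begin{prop}\label{Pqueue}
For every integer $t\geq0$ there is a nonexpansive kernel on $\mathbb Z_{\geq0}$ such that, with $o=t$, $s=1$ and $g(x)=x$, the two sides of \eqref{EC} are equal and positive for all integers $u\geq t$. For the chain started at $0$, the two sides of \eqref{EB} with $r=y=1$ and $t_1=t$ have the same positive limit as $n\to\infty$.
\end{prop}

\begin{proof}
Fix $\alpha\in(0,1)$. Let $W_j=(W_{j-1}+\xi_j)_+$, where the $\xi_j$ are independent signs with $\PP(\xi_j=1)=\alpha/(1+\alpha)$. This chain is irreducible and aperiodic, with invariant law $\pi(\{x\})=(1-\alpha)\alpha^x$. We have
\[
\pi(\rho>t)=\alpha^{2t+1},\qquad\pi(g>u)=\alpha^{u+1},\qquad\pi(g>u+2t+1)=\alpha^{u+2t+2}.
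\]
If $W_0=0$, then the laws of the $W_n$ increase stochastically to $\pi$. Since $\{\rho>t\}=\{x>2t\}$, it follows that $p(t)\to\alpha^{2t+1}$. Finally, $Y_j\leq1$ for all $j$.
\end{proof}

Next we determine the cost of dropping the word ``strongly''. The second part below shows that Theorem~\ref{Told}, with its original error term, does fail for left-invariant metrics.

\begin{prop}\label{Ptwo}
There is a separable left-invariant metric semigroup with the following properties, for walks with $z_0=z_1$.
\begin{enumerate}
\item For every $K\geq2$, inequality \eqref{EA} fails if $J^{[2K-2]}$ is replaced by $J^{[2K-3]}$.
\item There is no constant $C$ such that, for all walks and all $s,t\geq0$,
\[
\PP(U_n>C(t+s))\leq\PP(U_n>t)^2+\PP\bigl(\max_jd_\G(z_0,z_0X_j)>s\bigr).
\]
\end{enumerate}
\end{prop}

\begin{proof}
On $\G=\R^2$ define
\[
(a,x)(b,y):=(a+b,a+y),\qquad d_\G((a,x),(b,y)):=\max\{|x-y|,\min(1,|a-b|)\}.
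\]
The product is associative. Left multiplication by $(c,w)$ is translation by $(c,c)$, so $d_\G$ is left-invariant. Take $z_0=z_1=(0,0)$.

(1) Let $r=K-1$ and $n=2r$. For odd $j$, let $X_j=(2,1)$ with probability $q$, and $X_j=(0,0)$ otherwise. For even $j$, let $X_j=(0,0)$. In each pair of steps the walk either stays at a point $(c,c)$, or moves from it to $(c+2,c+1)$ and then to $(c+2,c+2)$. Thus $J_j\leq1$ for all $j$, and $U_n/2$ is Binomial$(r,q)$. With all $t_i=0$ and $I=\emptyset$, the modified left side of \eqref{EA} is at least $q^r$. The right side is at most $(rq)^{r+1}$, which is smaller when $q$ is small.

(2) Let $L>\max(C,1)$ and $n=2$. Let $X_1$ be uniform on $\{(0,0),(L,0)\}$, and let $X_2=(0,0)$. Then $d_\G(z_0,z_0X_j)\leq1$, while $U_2$ is uniform on $\{0,L\}$. For $t=0$ and $s=1$, the inequality would read $1/2\leq1/4$.
\end{proof}

Two natural weakenings of our hypotheses also fail.

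\begin{remark}
The almost sure bound in Definition~\ref{Dmain}(3) cannot be relaxed to $\EE[d(\xi,\eta)^q]\leq d(x,y)^q$, for any finite $q\geq1$. On $\R$, take $o=0$, $W_0=1$ and $W_j=A_jW_{j-1}$. Here the $A_j$ are independent, equal to $(j+1)/j$ with probability $(j/(j+1))^q$, and zero otherwise. Then $\EE[A_j^q]=1$ and $J_j\leq1$, and $\PP(U_n>t)=(t+1)^{-q}$ for integers $1\leq t\leq n$. For $n=7$, $K=2$, $t_1=t_2=2$ and $I=\emptyset$, inequality \eqref{EA} with $\kappa=1$ would give $8^{-q}\leq9^{-q}$.
\end{remark}

\begin{remark}
Theorem~\ref{TA}(i) covers semigroups with $d_\G(ac,bc)\leq d_\G(a,b)$. The condition $d_\G(ca,cb)\leq d_\G(a,b)$ looks closer to left-invariance, but it is not sufficient. It holds on $\{0,1\}\times\R$, with the maximum metric and the product $(a,x)(b,y):=(ab,x+ay)$. Take $z_0=z_1=(1,0)$, let $X_1$ be uniform on $\{(0,0),(1,0)\}$, and let $X_j=(1,1)$ for $j\geq2$. Then all $J_j\leq1$, and $U_n$ is uniform on $\{1,n-1\}$. For large $n$ this contradicts \eqref{EA} with $K=2$, $t_1=t_2=1$ and $I=\emptyset$, whatever fixed value is given to $\kappa$.
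\end{remark}

\end{document}
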